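# Escape from Local Optima under the 1/5-Success Rule: A Sharp Tail Threshold in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudolph exhibited a continuous function on which the $(1+1)$ evolution strategy with a success rule misses the global optimum with positive probability, under Gaussian as well as Cauchy mutations. This paper examines how far that example extends. If the mutations in $\mathbb{R}^n$ have a density, full support, and tails of order at most $u^{-n}$, then under random initialization *every* continuous function with a strict non-global local minimizer is a counter-example. For $n\ge2$ the exponent is sharp. For each tail index $\alpha<n$, a Lipschitz function with such a minimizer is constructed on which the unmodified $1/5$-success rule with spherically symmetric mutations converges to the global optimum with probability one, from every starting point except that minimizer. This includes spherical Cauchy mutations.

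## 1 Introduction

The success rule of Rechenberg (1973) enlarges the step size of an evolution strategy (ES) when improvements are frequent and reduces it when they are rare. Rudolph (1999; see also 2001) showed that this mechanism can destroy convergence to the global optimum. If a $(1+1)$-ES starts at a local optimum, its step size falls geometrically, and the probabilities of jumping to a better valley have a finite sum. He also tested the suggestion that Cauchy mutations help to leave local optima (Kappler 1996; Yao and Liu 1996), and found that they fail on his example as well. To pass to random starting points, he appealed to exponentially fast convergence inside his convex valley.

Later work has clarified the local behavior of such algorithms. For Gaussian mutations, Glasmachers (2020) gave conditions for the existence of a critical limit point and for premature convergence at a critical point. He (2026) bounded the time needed to find a nearly stationary point of a smooth function. Akimoto et al. (2022) proved exponentially fast convergence when the lower level sets are comparable to balls. Gissler (2026) showed that a non-elitist ES, started with a small step size near a minimizer with positive definite Hessian, converges to it with high probability.

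These results leave open whether the shape of the valley matters for Rudolph's conclusion. A randomly initialized ES never sits exactly at the local optimum. It keeps finding improvements, so the decay of its step size is dictated by the objective function. Could some valley slow this decay so much that escape becomes certain?

The answer depends on how the tail of the mutation vector $Z$ compares with the dimension $n$.

* Suppose that $Z$ has a density with full support and $\mathsf P\{|Z|\ge u\}=O(u^{-n})$. Then every strict local minimizer of every continuous function traps nearby runs with positive probability (Theorem 1). This covers Gaussian mutations in every dimension and Cauchy mutations on the line.
* Suppose that $n\ge2$, that $Z$ is spherically symmetric with tail index $\alpha<n$, and that the target success rate is below $1/2$. Then there is a Lipschitz function with two local minimizers on which the ES converges to the better one with probability 1, unless it starts exactly at the worse one (Theorem 2).

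Several tools are borrowed. Measuring progress by the volume of the lower level set, together with the one-step estimate used in Lemma 4, is due to Glasmachers (2020). Inscribed balls are used to bound success probabilities by Akimoto et al. (2022), and Lemma 6 is an exponential drift argument in the manner of Hajek (1982). The valley of Theorem 2 follows a generalized von Koch curve of the kind constructed by Assouad (1983).

Section 2 describes the algorithm and the test problem, and Section 3 contains the analysis. Section 4 treats related algorithms and combines the two results into a threshold. Section 5 discusses their scope.

## 2 Description of the Scenario

### 2.1 Algorithm

Let $g:\mathbb R^n\to\mathbb R$ be continuous, $X_0=x_0$, $\ell_0>0$, and $0<\gamma_2<1<\gamma_1$. At step $k$ the offspring is $Y_k=X_k+\ell_kZ_k$, and

$$
(X_{k+1},\ell_{k+1})=\begin{cases}(Y_k,\ \gamma_1\ell_k)&\text{if } g(Y_k)<g(X_k),\\ (X_k,\ \gamma_2\ell_k)&\text{otherwise.}\end{cases}\tag{1}
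$$

This is the algorithm of Rudolph (1999). Throughout, the $Z_k$ are independent copies of a random vector $Z$ with density $f$ and support $\mathbb R^n$. The history before $Z_k$ is drawn is denoted by $\mathcal F_k$.

The $1/5$-success rule corresponds to $\gamma_1\gamma_2^4=1$. More generally, the target success rate is below $1/2$ if $\gamma_1\gamma_2>1$.

The mutations are said to have *tail index* $\alpha>0$ if $f$ is spherically symmetric and, for some constant $C$,

$$
C^{-1}(1+|x|)^{-n-\alpha}\le f(x)\le C\,(1+|x|)^{-n-\alpha}\qquad(x\in\mathbb R^n).\tag{2}
$$

The multivariate Student distribution with $\alpha$ degrees of freedom is an example. The case $\alpha=1$ is the spherical Cauchy distribution.

Below, $B(x,u)$ is the closed ball with center $x$ and radius $u$, and $\operatorname{vol}$ is Lebesgue measure.

### 2.2 Test Problem

Let $n\ge2$ and $0<\alpha<n$. The floor of the valley will be a curve that is very long at small scales but offers few shortcuts. A construction is included for completeness.

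**Lemma 1** (cf. Assouad 1983) *There are $d\in(\max\{1,\alpha\},n)$, $L\ge1$, and a curve $c:[0,1]\to\mathbb R^n$ with $c(0)=0$ such that*

$$
L^{-1}|s-s'|^{1/d}\le|c(s)-c(s')|\le|s-s'|^{1/d}\qquad(s,s'\in[0,1]).\tag{3}
$$

**Proof:** Let $e_1$ be the first unit vector, and consider the double cone
$$D=\{(x_1,x'):|x'|\le\tfrac12\min\{x_1,1-x_1\}\}$$
with tips $0$ and $e_1$. Its interior contains the cube $e_1/2+[0,1/(8n)]^n$.

For a large even $M$, choose a self-avoiding path $v_0=0,v_1,\dots,v_N=e_1$ in the lattice $M^{-1}\mathbb Z^n$ as follows. It follows the axis to $e_1/2$ and visits all lattice points of the cube in serpentines, layer by layer in $x_1$. It then returns to the axis in the next layer and follows the axis to $e_1$. Thus
$$(M/(8n))^n\le N\le(M+1)(M/2+1)^{n-1}<M^n,$$
and $d=\log N/\log M$ lies in the required range if $M$ is large.

Let $S_i$ be a similarity with ratio $1/M$ that maps $0$ to $v_{i-1}$ and $e_1$ to $v_i$. Then $S_i(D)\subset D$: for edges on the axis this follows from convexity, and for the others from their proximity to the cube. Each $S_i(D)$ lies within distance $1/(4M)$ of its edge, so non-consecutive cones are disjoint. Consecutive cones have half-angles below $30^\circ$ at their common tip, where their axes form an angle of at least $90^\circ$.

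By the contraction principle there is a continuous $c:[0,1]\to D$ with $c(0)=0$, $c(1)=e_1$, and $c((i-1+s)/N)=S_i(c(s))$ for all $i$ and $s$. Put
$$Q(s,s')=|c(s)-c(s')|/|s-s'|^{1/d},\qquad I_i=[(i-1)/N,\,i/N].$$
If $s<s'$ lie in a common $I_i$, then rescaling $I_i$ to $[0,1]$ preserves $Q$, because $N^{1/d}=M$. It therefore suffices to bound $Q$ above and below for pairs that lie in no common $I_i$.

If $s=0$, then $s'>1/N$ and $c(s')$ lies in the compact set $\bigcup_{i\ge2}S_i(D)$, which avoids $0$. This bounds $Q(0,\cdot)$ on both sides, and $Q(\cdot,1)$ is treated in the same way. If $s,s'$ lie in non-consecutive intervals, the bounds follow from the disjointness of the cones.

Finally, let $s\in I_i$ and $s'\in I_{i+1}$. By the angle condition, $|c(s)-c(s')|$ is comparable to $|c(s)-v_i|+|c(s')-v_i|$. By the endpoint case, this is comparable to $(i/N-s)^{1/d}+(s'-i/N)^{1/d}$, and hence to $|s-s'|^{1/d}$. Multiplying $c$ by a suitable constant gives (3). □

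For $j\ge0$ put $w_j=4^{-(j+1)!}$. For $j\ge1$ put

$$
r_j=w_{j-1}/2,\quad s_j=r_j^{\,d},\quad a_j=c(s_j),\quad \Gamma_j=c([0,s_j]),\quad T_j=\{x:\operatorname{dist}(x,\Gamma_j)\le2w_j\}.
$$

The arc $\Gamma_j$ joins $a_j$ to $0$ and has diameter at most $r_j$. The tube $T_j$ around it is very thin. Since $r_j=w_j^{1/(j+1)}/2$,

$$
w_j^{\,\delta}\,r_j^{-A}\to0\quad\text{as }j\to\infty,\qquad\text{for all }\delta,A>0.\tag{4}
$$

Define continuous nondecreasing functions $s(t)$ and $\rho(t)$ on $[0,w_1]$ by $s(0)=\rho(0)=0$,

$$
s(w_j)=s(w_j/2)=s_j,\qquad\rho(w_j)=w_{j-1},\qquad\rho(w_j/2)=w_j\qquad(j\ge1),
$$

and linear interpolation. Let $B_t=B(c(s(t)),\rho(t))$.

As $t$ decreases from $w_j$ to $w_j/2$, the ball $B_t$ shrinks around $a_j$ to radius $w_j$. As $t$ decreases further to $w_{j+1}$, the ball keeps this radius and travels along the curve to $a_{j+1}$.

Fix a point $z$ with $|z|=4$. The test function is

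$$
g(x)=\min\{h(x),\ |x-z|-1\},\qquad\text{where}\quad h(x)=\min_{0\le t\le w_1}\bigl(t+\operatorname{dist}(x,B_t)\bigr).\tag{5}
$$

It is Lipschitz continuous with constant 1. All balls $B_t$ lie in $B(0,3/8)$, so $|x|-3/8\le h(x)\le|x|$. Hence $g$ has compact lower level sets, and $g=h$ on $B(0,1)$.

Since $h(x)>0$ for $x\ne0$, the origin is a strict local minimizer with value $0$. The global minimizer is $z$, with value $-1$, and $g(x)<0$ exactly when $|x-z|<1$.

### 2.3 Properties of the Test Problem

The next lemma provides a ball of better points next to every point other than $0$ and $z$. In particular, there are no further local minimizers.

**Lemma 2** *Every $x\notin\{0,z\}$ lies on the boundary of an open ball, of radius $R(x)>0$, on which $g<g(x)$. Moreover:*

*(a) If $g(x)<0$, then $R(x)=|x-z|$.*

*(b) If $j\ge0$, $g(x)\ge0$ and $h(x)\ge w_{j+1}$, then $R(x)\ge w_j/2$.*

*(c) If $j\ge1$, $h(x)\le w_j$ and $x\notin T_j$, then $R(x)=|x-a_j|\le\rho(h(x))+w_j$.*

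*(d) If $j\geq 1$, every $x\in\mathbb R^n$ with $h(x)\le w_{j+1}$ satisfies $\operatorname{dist}(x,\Gamma_{j+1})\le2w_j$.*

**Proof:** If $g(x)=|x-z|-1$, take the ball with center $z$ and radius $|x-z|$. This proves (a), and it proves (b) for such points.

Otherwise $g(x)=h(x)$. By continuity of the family $B_t$,

$$
h(y)<t\quad\text{for every interior point }y\text{ of }B_t.\tag{6}
$$

Let $t$ attain the minimum defining $h(x)$, and put $R(x)=|x-c(s(t))|$. By (6), $x$ is not interior to $B_t$. Therefore $R(x)\ge\rho(t)$ and $h(x)=t+R(x)-\rho(t)$. Also $R(x)>0$, since $\rho(t)>0$ for $t>0$ and $R(x)=|x|$ for $t=0$.

Let $|y-c(s(t))|<R(x)$. If $y$ is interior to $B_t$, then $h(y)<t\le h(x)$. If not, then $h(y)\le t+|y-c(s(t))|-\rho(t)<h(x)$. In both cases $g(y)<g(x)$.

For (b), if $t\ge w_{j+1}$ then $R(x)\ge\rho(t)\ge w_j$. If $t<w_{j+1}$, then $c(s(t))\in\Gamma_{j+1}$ is within $r_{j+1}=w_j/2$ of $a_{j+1}$. By (6), $|x-a_{j+1}|\ge w_j$, so $R(x)\ge w_j/2$.

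In (c) one has $|x|<1$, so the second construction applies, with $t\le h(x)$ and $\operatorname{dist}(x,B_t)\le w_j$. If $t\le w_j/2$, then $x$ would lie in $T_j$. Hence $B_t$ has center $a_j$, which gives (c).

In (d), a minimizing ball has its center in $\Gamma_{j+1}$, radius at most $w_j$, and distance at most $w_{j+1}$ from $x$. □

**Lemma 3** *There is a constant $C$ such that, for all $j\ge1$, $x\in\mathbb R^n$ and $u\ge w_j/2$,*
$$\operatorname{vol}(T_j\cap B(x,u))\le C\,w_j^{\,n-d}u^d.$$
*In particular, $\operatorname{vol}(T_j)\le C\,w_j^{\,n-d}$.*

**Proof:** Each point of the intersection is within $2w_j$ of a point $c(s)\in B(x,5u)$. By (3), these parameters $s$ lie in an interval of length $(10Lu)^d$. Split it into at most $2(10Lu/w_j)^d$ pieces of length at most $w_j^d$. The image of each piece has diameter at most $w_j$. The same number of balls of radius $3w_j$ therefore covers the intersection. The last claim follows from $T_j\subset B(0,1)$. □

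## 3 Analysis

Both parts of the analysis use a bound on the step sizes that holds for every objective function. For a measurable set $U$ of finite volume, put
$$V(t)=\operatorname{vol}\{y\in U:g(y)<t\},\qquad\tau_U=\inf\{k:X_k\notin U\}.$$

**Lemma 4** *There is a constant $C$, depending only on $n,f,\gamma_1,\gamma_2$, such that for every $g$, every $U$ and every $x_0\in U$,*

$$
\mathsf E\sum_{k<\tau_U}\ell_k^{\,n}\le C\,\bigl(\ell_0^{\,n}+V(g(x_0))\bigr).
$$

**Proof:** For $v>0$ and $t\in\mathbb R$, let $A=\{y\in U:g(y)<t,\ V(g(y))>V(t)-v\}$. For $y\in A$, the set $\{y'\in U:g(y)\le g(y')<t\}$ has volume $V(t)-V(g(y))<v$. An increasing sequence of these sets covers $A$. Hence

$$
\operatorname{vol}(A)\le v.\tag{7}
$$

Put $\kappa=(1-\gamma_2^n)/2$ and $p_0=\kappa/\gamma_1^n$. Since $Z$ has a density, there is a $\delta>0$ such that $Z$ hits any set of volume at most $\delta$ with probability at most $p_0/2$. Define

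$$
\Psi_k=\Bigl(\ell_k^{\,n}+\frac{2\gamma_1^n}{p_0\delta}\,V(g(X_k))\Bigr)\mathbf 1\{k<\tau_U\}.
$$

Condition on $\mathcal F_k$ with $k<\tau_U$. Let $p$ be the probability that $Y_k$ is an improvement lying in $U$. Note that $V(g(X_k))$ never increases.

If $p\le p_0$, the expectation of $\ell_{k+1}^{\,n}\mathbf 1\{k+1<\tau_U\}$ is at most $(\gamma_2^n+p_0\gamma_1^n)\ell_k^{\,n}=(1-\kappa)\ell_k^{\,n}$.

If $p>p_0$, apply (7) with $v=\delta\ell_k^{\,n}$. With probability at least $p_0/2$, the value of $V$ falls by at least $\delta\ell_k^{\,n}$. The second term of $\Psi_k$ thus loses at least $\gamma_1^n\ell_k^{\,n}$ in expectation, while the first gains at most $(\gamma_1^n-1)\ell_k^{\,n}$.

In both cases $\mathsf E[\Psi_{k+1}\mid\mathcal F_k]\le\Psi_k-\kappa\ell_k^{\,n}$. Summation over $k$ completes the proof. □

If the set $\{g\le g(x_0)\}$ is compact, it may serve as $U$, and it is never left. In that case

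$$
\mathsf E\sum_{k\ge0}\ell_k^{\,n}<\infty.\tag{8}
$$

### 3.1 Gaussian and Other Light-Tailed Mutations

Suppose that, for some constant $K$,

$$
\mathsf P\{|Z|\ge u\}\le K\,u^{-n}\qquad(u>0).\tag{9}
$$

Let $g$ be any continuous function with a strict local minimizer $\hat x$. Choose $b>0$ such that $g(y)>g(\hat x)$ for $0<|y-\hat x|\le2b$. Let $\bar g>g(\hat x)$ be the minimum of $g$ on the shell $b\le|y-\hat x|\le2b$, and put
$$U=\{y:|y-\hat x|<b,\ g(y)<\bar g\}.$$

An accepted step from $U$ to its complement must cross the shell, so its length is at least $b$. Given $\mathcal F_k$, this has probability at most $K\ell_k^{\,n}/b^n$. For $x_0\in U$, Lemma 4 therefore yields

$$
\mathsf P\{\tau_U<\infty\}\le\frac{CK}{b^n}\bigl(\ell_0^{\,n}+V(g(x_0))\bigr).\tag{10}
$$

As $x_0\to\hat x$, the volume $V(g(x_0))$ tends to zero. So there are a neighborhood of $\hat x$ and an $\ell^*>0$ such that the right-hand side of (10) is at most $1/2$ whenever $x_0$ lies in this neighborhood and $\ell_0\le\ell^*$.

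For an arbitrary $\ell_0$, choose $m$ with $\ell_0\gamma_2^m\le\ell^*$. Since $Z$ has support $\mathbb R^n$, the first $m$ offspring all fall into the shell with positive probability. They are rejected, and (10) applies from step $m$ onward. This proves the first result.

**Theorem 1** *Let the mutations have a density with support $\mathbb R^n$ and satisfy (9). Let $\hat x$ be a strict local minimizer of a continuous function $g$. Then $\hat x$ has a neighborhood such that, for every $x_0$ in it and every $\ell_0>0$,*
$$\mathsf P\{g(X_k)\ge g(\hat x)\text{ for all }k\}>0.$$
*In particular, if $\hat x$ is not a global minimizer, algorithm (1) misses the global optimum with positive probability.* □

### 3.2 Cauchy and Other Heavy-Tailed Mutations

Now let $n\ge2$, let the mutations have tail index $\alpha<n$, and assume $\gamma_1\gamma_2>1$. Let $g$ be the test function (5). The time of escape is
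$$\tau=\inf\{k:g(X_k)<0\}.$$

Let $\Delta\ge1$ be the diameter of a ball containing $\{g\le g(x_0)\}$, $B(0,1)$ and $B(z,1)$. From here on, $C$ denotes constants that may depend on the test problem, $f,\gamma_1,\gamma_2$ and $\Delta$, but not on $j$, $k$ or $u$.

The plan is to compare each way of advancing in the valley with the chance of leaving it. That chance is measured by
$$H(\ell)=\ell^{\alpha}(1+\ell)^{-n-\alpha}.$$

**Lemma 5** *Let $\varphi_k$ be the density of $Y_k$ given $\mathcal F_k$. Then*

$$
\mathsf E\sum_{k<\tau}H(\ell_k)\le C,\tag{11}
$$

*and, whenever $0<u\le\Delta$ and $\ell_k+|y-X_k|\ge u$,*

$$
\varphi_k(y)\le C\,u^{-n-\alpha}H(\ell_k).\tag{12}
$$

**Proof:** By (2), $\varphi_k(y)$ lies between two constant multiples of $\ell_k^\alpha(\ell_k+|y-X_k|)^{-n-\alpha}$.

For $|y-z|<1$ one has $\ell_k+|y-X_k|\le\Delta(1+\ell_k)$, and every such $y$ is accepted before time $\tau$. Hence $H(\ell_k)\le C\,\mathsf P\{\tau=k+1\mid\mathcal F_k\}$ on $\{k<\tau\}$. Summation gives (11).

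Inequality (12) follows from $(1+\ell_k)/(\ell_k+|y-X_k|)\le1+1/u\le(\Delta+1)/u$. □

The next lemma says that the step size seldom falls far below the radius of the ball of better points.

**Lemma 6** *There is a $\theta>0$ with the following property. Let $u>0$, and let $\nu$ be a stopping time such that $R(X_k)\ge u$ for all $k<\nu$. Then $\nu<\infty$ with probability 1. If in addition $\nu\le\tau$ and $u\le\min\{1,\ell_0\}$, then*

$$
\mathsf E\sum_{k<\nu}(u/\ell_k)^\theta\,\mathbf 1\{\ell_k\le u\}\le C\,u^{-\alpha}.\tag{13}
$$

**Proof:** Since $\gamma_1\gamma_2>1$, there is a $p\in(0,1/2)$ with $p\log\gamma_1+(1-p)\log\gamma_2>0$. Choose $\theta>0$ so small that
$$\mu=p\,\gamma_1^{-\theta}+(1-p)\,\gamma_2^{-\theta}<1.$$

For a unit vector $e$, the probability $\mathsf P\{|\varepsilon Z-e|<1\}$ does not depend on $e$, and it tends to $1/2$ as $\varepsilon\to0$. Fix $\varepsilon\le1/\gamma_1$ for which it is at least $p$. By Lemma 2, a step with $k<\nu$ and $\ell_k\le\varepsilon u$ succeeds with probability at least $p$.

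Put $\psi_k=\max\{1,(u/\ell_k)^\theta\}$, and let $k<\nu$. There are three cases.

* If $\ell_k\le\varepsilon u$, then $\mathsf E[\psi_{k+1}\mid\mathcal F_k]\le\mu\psi_k$.
* If $\varepsilon u<\ell_k\le u/\gamma_2$, then $\psi_k$ and $\psi_{k+1}$ are at most $(\varepsilon\gamma_2)^{-\theta}$.
* If $\ell_k>u/\gamma_2$, then $\psi_k=\psi_{k+1}=1$.

Summing the expected increments gives

$$
(1-\mu)\,\mathsf E\sum_{k<\nu}\psi_k\mathbf 1\{\ell_k\le u\}\le\psi_0+C\,\mathsf E\sum_{k<\nu}\mathbf 1\{\varepsilon u<\ell_k\le u/\gamma_2\}.
$$

The right-hand side is finite by (8). Thus only finitely many $k<\nu$ have $\ell_k\le u$. By (8) again, only finitely many have $\ell_k>u$. Hence $\nu<\infty$.

Under the additional assumptions, $\psi_0=1$ and the last indicator is at most $Cu^{-\alpha}H(\ell_k)$. Now (13) follows from (11). □

It will now be shown that $\tau<\infty$ with probability 1 whenever $x_0\ne0$. One may assume $g(x_0)\ge0$. Fix a large $j$ and write
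$$w=w_j,\quad r=r_j,\quad a=a_j,\quad T=T_j,\quad q=r/(8L).$$
For large $j$ one has $2w\le q\le\min\{1,\ell_0\}$ and $x_0\notin T\cup B(a,q)$. Define

$$
\eta=\min\bigl\{\tau,\ \inf\{k:X_k\in T\cup B(a,q)\}\bigr\},\qquad
\nu=\min\bigl\{\tau,\ \inf\{k:h(X_k)\le w_{j+1}\}\bigr\}.
$$

Lemma 2(d) gives $\eta\le\nu$. Lemma 2(b) gives $R(X_k)\ge w/2$ for $k<\nu$, so $\nu$ is finite by Lemma 6. Consequently,

$$
\mathsf P\{\tau=\infty\}\le\mathsf P\{\eta<\tau,\ X_\eta\in T\}+\mathsf P\{\nu<\tau,\ X_\eta\notin T\}.\tag{14}
$$

In the first event the algorithm jumps directly into the thin tube. In the second it arrives near the entrance $a$ and then reaches the far end of the tube. Both probabilities will be shown to vanish as $j\to\infty$.

#### 3.2.1 Jumping into the Tube

For $k<\eta$ one has $R(X_k)\ge q$. Indeed, if $h(X_k)\ge w_j$, then Lemma 2(b) gives $R(X_k)\ge w_{j-1}/2=r$. Otherwise Lemma 2(c) gives $R(X_k)=|X_k-a|>q$.

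Put $u=w^{(n-d)/(2n+2\alpha)}$. By (4), $u\le q$ for large $j$. Inequality (13), applied with radius $q$, and Markov's inequality give
$$\mathsf P\{\ell_k<u\text{ for some }k<\eta\}\le C\,(u/q)^\theta q^{-\alpha}.$$
By (11), (12) and Lemma 3,
$$\mathsf P\{\ell_k\ge u\text{ and }Y_k\in T\text{ for some }k<\eta\}\le C\,u^{-n-\alpha}w^{n-d}=C\,w^{(n-d)/2}.$$
If $X_\eta\in T$, then $Y_{\eta-1}\in T$. Therefore

$$
\mathsf P\{\eta<\tau,\ X_\eta\in T\}\le C\,u^\theta r^{-\theta-\alpha}+C\,w^{(n-d)/2}.\tag{15}
$$

#### 3.2.2 Passing through the Tube

For $y\in T$, let $\sigma(y)$ be the least $s\in[0,s_j]$ with $|y-c(s)|\le2w$. Measure the progress along the tube by

$$
\Phi(y)=\max\{0,\ 1-2\sigma(y)/s_j\}\quad(y\in T),\qquad\Phi(y)=0\quad(y\notin T).
$$

If $\Phi(y)>0$, then $\sigma(y)<s_j/2$, and (3) gives

$$
|y-a|\ge L^{-1}(s_j/2)^{1/d}-2w\ge4q-2w\ge3q.\tag{16}
$$

Consider the event $\{\nu<\tau,\ X_\eta\notin T\}$. On this event $X_\eta\in B(a,q)$ and $\Phi(X_\eta)=0$. Lemma 2(d) gives $\sigma(X_\nu)\le s_{j+1}\le s_j/4$, so $\Phi(X_\nu)\ge1/2$. Furthermore, for all $k\ge\eta$ and all $y$,

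$$
\Phi(y)-\Phi(X_k)\le C\,r^{-d}\,(|y-X_k|+w)^d\,\mathbf 1\{y\in T\}.\tag{17}
$$

To verify (17), it suffices to consider points $y$ with $\Phi(y)>0$. If $X_k\in T$, then (3) gives $|\sigma(y)-\sigma(X_k)|\le L^d(|y-X_k|+4w)^d$, and (17) follows from $s_j=r^d$.

Now let $X_k\notin T$. Since $w\le q\le w_{j-1}$, there is a $t^*\in[w/2,w]$ with $B_{t^*}=B(a,q)$. Hence $g(X_k)\le g(X_\eta)\le t^*$. By (5), either $|X_k-z|\le2$ or $h(X_k)\le t^*$. In the first case $|y-X_k|\ge1\ge q$. In the second case Lemma 2(c) gives $|X_k-a|\le q+w\le2q$, so $|y-X_k|\ge q$ by (16). Since $\Phi\le1$ and $q=r/(8L)$, inequality (17) follows.

Put $W_k=(|Y_k-X_k|+w)^d\,\mathbf 1\{Y_k\in T\}$. Summing (17) over the accepted steps between $\eta$ and $\nu$ shows that $\sum_{k<\nu}W_k\ge r^d/C$ on the event under consideration. Thus

$$
\mathsf P\{\nu<\tau,\ X_\eta\notin T\}\le C\,r^{-d}\ \mathsf E\sum_{k<\nu}W_k.\tag{18}
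$$

Let $\beta=\tfrac12\min\{d-\alpha,\ n-d\}>0$. To bound $\mathsf E[W_k\mid\mathcal F_k]$, distinguish the mutations by their length.

Mutations of length at most $w/2$ contribute at most $(2w)^d$ if $\ell_k\le w/2$. If $\ell_k>w/2$, then by (12) they contribute at most
$$C\,w^d\,w^n\,w^{-n-\alpha}H(\ell_k)\le C\,w^\beta H(\ell_k).$$

Next consider lengths in $(u,2u]$, where now $u$ ranges over $w/2,w,2w,\dots$. Only values $u\le\Delta$ contribute. By (12) and Lemma 3, each contributes at most

$$
C\,u^d\cdot w^{n-d}u^d\cdot u^{-n-\alpha}H(\ell_k)=C\,(w/u)^{n-d}\,u^{d-\alpha}H(\ell_k)\le C\,w^\beta u^\beta H(\ell_k).
$$

The sum of $u^\beta$ over these values is bounded independently of $j$. Hence

$$
\mathsf E[W_k\mid\mathcal F_k]\le C\,w^d\,\mathbf 1\{\ell_k\le w/2\}+C\,w^\beta H(\ell_k).
$$

Sum over $k<\nu$, using (13) with radius $w/2$ for the first term and (11) for the second. Then (18) becomes

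$$
\mathsf P\{\nu<\tau,\ X_\eta\notin T\}\le C\,r^{-d}\,(w^{d-\alpha}+w^\beta).\tag{19}
$$

#### 3.2.3 Convergence

By (4), the right-hand sides of (15) and (19) tend to zero as $j\to\infty$. Inequality (14) now gives $\mathsf P\{\tau=\infty\}=0$.

Restart the Markov process at time $\tau$. From then on $|X_k-z|$ is nonincreasing, and $R(X_k)=|X_k-z|$ as long as $X_k\neq z$. For every $u>0$, the first assertion of Lemma 6 shows that $|X_k-z|<u$ after finitely many steps, with probability 1. This proves the second result.

**Theorem 2** *Let $n\ge2$ and $0<\alpha<n$. There is a Lipschitz function $g:\mathbb R^n\to\mathbb R$ with compact lower level sets and exactly two local minimizers, a strict non-global one at $0$ and the global one at $z$, that has the following property. For all mutations of tail index $\alpha$ in the sense of (2), all factors with $\gamma_1\gamma_2>1$, every $\ell_0>0$ and every $x_0\ne0$, algorithm (1) satisfies $X_k\to z$ with probability 1.* □

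## 4 Extensions of the Scenario

### 4.1 Observation Periods and Multiple Offspring

Theorem 1 carries over to the other algorithms treated by Rudolph (1999). Consider a $(1+\lambda)$-ES that keeps its step size fixed during a stage of $m$ generations. At the end of the stage the step size is multiplied by a positive factor of at most $\gamma_1$. If no offspring was an improvement, this factor is at most $\gamma_2$.

In the proof of Lemma 4, let $k$ count stages, and stop as soon as an improving offspring outside $U$ is generated. Let $p$ refer to the first offspring of a stage. The probability that the stage contains an improvement but does not stop the process is at most $\lambda mp$. Also, the parent at the end of the stage is at least as good as the first offspring. The proof therefore holds with $p_0=\kappa/(\lambda m\gamma_1^n)$.

In Section 3.1, the probability of crossing the shell during a stage acquires a factor $\lambda m$. The remaining argument is unchanged.

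### 4.2 Random Starting Point

The restriction $x_0\ne0$ in Theorem 2 is necessary. At the origin, the only improvements lie in $B(z,1)$. By (12), the probability of success after $k$ failures is at most $C\,H(\ell_0\gamma_2^k)$. These probabilities are summable and smaller than 1, so Rudolph's argument shows that the algorithm stays at the origin forever with positive probability.

On the test problem (5), failure is thus possible from exactly one starting point. A proof of failure at a local optimum therefore need not transfer to random initialization.

Now draw $X_0$, independently of the mutations, from a density with support $\mathbb R^n$. Then $X_0\neq0$ with probability 1, and the neighborhood in Theorem 1 is hit with positive probability. Mutations of tail index $\alpha\ge n$ satisfy (9). The two theorems combine as follows.

**Theorem 3** *Let $n\ge2$ and $\gamma_1\gamma_2>1$. Let the mutations have tail index $\alpha>0$ in the sense of (2), and initialize algorithm (1) from a density with support $\mathbb R^n$. Then the following statements are equivalent:*

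*(i) For every continuous function $g$ with a strict non-global local minimizer, $\mathsf P\{g(X_k)\to\inf g\}<1$.*

*(ii) $\alpha\ge n$.* □

## 5 Discussion

For Gaussian mutations, Rudolph's conclusion does not depend on the convexity of his valley. The success rule can maintain a step size $\ell$ only by using up a volume of order $\ell^n$ of better points per step, and a bounded valley has only finite volume. Inequality (10) accordingly involves just the initial step size, this volume, and the width of the barrier.

Under mutations of tail index $\alpha<n$, a step of small size $\ell$ has an escape probability of order $\ell^\alpha$, which is much larger than $\ell^n$. Theorem 2 shows that a valley can exploit this difference, although the same heavy tails also allow jumps ahead within it. In every dimension $n\ge2$ there is therefore a function on which the randomly initialized ES with the $1/5$-success rule finds the global optimum with probability 1 under spherical Cauchy mutations, but not under Gaussian mutations. On the line, where Rudolph made his comparison, Cauchy mutations have exactly the critical index, and Theorem 1 applies to both distributions.

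Theorem 2 gives no useful bound on the time of escape, and its test function is artificial and not differentiable. It does not cover independent Cauchy mutations in each coordinate. Two further cases are not settled here: the threshold for infinitely differentiable functions, and tail indices $\alpha<1$ in dimension one.
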